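# Convergence rates for anisotropic density estimators on convex domains

Claude

*Autonomous unpublished manuscript*

We study the estimation of a density on a known convex body in $\mathbb R^d$ when it has Hölder smoothness $s_i$ in the $i$th coordinate direction. Only the density and its highest pure derivatives are restricted. On a box, the minimax mean integrated squared error is governed by the harmonic mean of the $s_i$. We prove that this rate holds for all convex bodies and all $s_i$ if and only if $d\le3$, and for all convex bodies with $C^2$ boundary and all $s_i$ if and only if $d\le4$. In higher dimensions, for suitable large and unequal $s_i$, there is an edge effect that no estimator can remove. Its worst size is found exactly for both families of bodies and for each polytope. If the boundary is $C^2$ with positive curvature, uniform tensor product B-splines attain the rate of the box in every dimension.

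*Keywords:* Anisotropic smoothness; Boundary effects; Mean integrated squared error; Nonparametric density estimation; Splines

*AMS Subject Classifications:* 62G07, 62C20, 41A15, 52A20

## 1. Introduction

The output of a large simulation is often a vector whose coordinates play different roles and are tied together by inequalities. Proportions must sum to at most one, for example, and distances must obey the triangle inequality. The density then lives on a domain that is not a box, and it may be much smoother in some coordinates than in others. B-spline estimators [1, 2] suit such data. They reduce the sample to a moderate number of averages, and a tensor product lets each coordinate have its own knot spacing.

Masri and Redner [3] showed how to correct the edge effects of the uniform B-spline estimator on an interval. They identified the corresponding multidimensional theory as the goal of that line of work. In several dimensions, the first question is whether the edge effects can be corrected at all.

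There is a classical benchmark. If the density has smoothness $s_i$ in the $i$th coordinate and $\sigma=\sum_i1/s_i$, then on a box the minimax mean integrated squared error (MISE) from $N$ observations has order $N^{-2/(2+\sigma)}$. For this rate and its adaptive versions, see refs. [4–6], and for boundary corrections on a cube, see Bertin *et al.* [7]. Bertin and Klutchnikoff [8] treat complicated domains, with pointwise loss and a single smoothness index.

If the density is assumed to extend to a surrounding box with the same smoothness, the benchmark is easily attained on any convex body. When smoothness is known only inside the domain, extension becomes a real restriction. The standard anisotropic theorems require a horn condition [9], which convex bodies need not satisfy.

The same difficulty is known in approximation theory. Dahmen *et al.* [10] bounded the error of tensor product splines by pure derivatives under geometric conditions on the domain. Reif and Sissouno [11, see also ref. 12] obtained such bounds in the plane, uniformly in the aspect ratio of the grid. They also showed that the bounds can fail on a smooth convex body in $\mathbb R^3$. That example concerns one method of approximation, and leaves open whether another method could recover the statistical rate.

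In this paper we show that the rate can always be recovered on convex bodies in $\mathbb R^3$, but not in $\mathbb R^4$. For $d\ge4$ the boundary can multiply $\sigma$ by factors arbitrarily close to $d-2$, and by no more. If the boundary is $C^2$, the corresponding factor is $d/2-1$. For $d\ge5$, even an intersection of two balls can violate the benchmark for almost every choice of axes. The examples use large and unequal $s_i$. In the positive direction, we prove a spline bound that is uniform in the aspect ratio on every body of positive curvature, in any dimension. We know of no earlier example of a convex domain that changes the minimax order of the MISE for these classes.

Section 2 describes the estimator. The main results are stated in section 3, and exact results for polytopes in section 4. Section 5 collects the lemmas, and the upper and lower bounds are proved in sections 6 and 7. Section 8 discusses what remains open, and Appendix A treats a family of examples.

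## 2. The density estimator with boundary correction

Let $X_1,\dots,X_N$ be independent with density $f$ on $\Omega\subset\mathbb R^d$. Let $\varphi_1,\dots,\varphi_M$ be bounded functions forming a basis of a subspace $V$ of $L_2(\Omega)$. Define

$$\hat f_V=\sum_l\gamma_l\varphi_l,\qquad\text{where}\qquad \sum_{l'}\gamma_{l'}\int_\Omega\varphi_l\varphi_{l'}\,\mathrm dx=\frac1N\sum_{k=1}^N\varphi_l(X_k).\tag{1}$$

This is the usual projection estimator. The boundary correction comes from computing the Gram matrix over $\Omega$. If $V$ contains the constants, then $\hat f_V$ integrates to one.

Fix $\mathbf s=(s_1,\dots,s_d)\in(0,\infty)^d$ and an integer $m\ge\max(2,s_1,\dots,s_d)$. Put $m_i=\lceil s_i\rceil$, and let $\Pi$ be the space of polynomials of degree less than $m_i$ in $x_i$ for each $i$.

Our first choice of $V$ is the space $\mathcal S_h$ of tensor product splines of order $m$, with knots $h_i\mathbb Z$ in the $i$th coordinate, restricted to $\Omega$. The averages in equation (1) are then the usual B-spline statistics.

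Our second choice allows refinement near the boundary. For $r\in(0,\infty)^d$, write

$$Q(x,r)=\prod_{i=1}^d[x_i-r_i,\,x_i+r_i].$$

Suppose that finitely many boxes $Q(x^l,r^l)$ cover $\Omega$. Let $B_l$ be the uniform tensor product B-spline of order $m$ with support $Q(x^l,2r^l)$. The functions $\psi_l=B_l/\sum_{l'}B_{l'}$ form a partition of unity on $\Omega$, in the spirit of ref. [1], and we take

$$V=\Big\{\sum_l\psi_lP_l:\ P_l\in\Pi\Big\}.\tag{2}$$

The boxes will be chosen to have the following property. For $x\in\Omega$ and $0<c\le1$, call $Q(x,r)$ **$c$-solid** if, for each $i$, the set $\Omega\cap Q(x,r)$ contains a segment of length $cr_i$ parallel to the coordinate vector $e_i$.

## 3. Assumptions and main results

For a function $f$ on $\Omega$, let $|f|_i$ be the least constant such that, on every segment in $\Omega$ parallel to $e_i$, $f$ has $m_i-1$ derivatives and

$$|\partial_i^{m_i-1}f(x)-\partial_i^{m_i-1}f(y)|\le|f|_i\,|x-y|^{s_i-m_i+1}.$$

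For smooth $f$ and integer $s_i$, this is $\sup_\Omega|\partial_i^{s_i}f|$. The following assumptions are in force throughout.

ASSUMPTION 1 *The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a known convex body, that is, a compact convex set with nonempty interior.*

ASSUMPTION 2 *The density belongs to the class $\mathcal F$ of continuous probability densities on $\Omega$ with $f\le L$ and $|f|_i\le L$ for each $i$. Here $L>1/\mathrm{vol}(\Omega)$ is fixed.*

As in refs. [10, 11], derivatives of intermediate order are not restricted. We return to this point in Theorem 6. Define

$$\mathcal R_N=\inf_{\hat f}\sup_{f\in\mathcal F}E\int_\Omega(\hat f-f)^2\,\mathrm dx,\qquad \sigma=\sum_{i=1}^d\frac1{s_i},\qquad s_{\min}=\min_is_i,$$

where the infimum is over all estimators. One always has $\mathcal R_N\ge cN^{-2/(2+\sigma)}$ (see section 5). We call $\Omega$ **regular** if $\mathcal R_N\asymp N^{-2/(2+\sigma)}$ for every $\mathbf s$. To measure failures of regularity, put

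$$\kappa(\Omega,\mathbf s)=\inf\{\kappa>0:\mathcal R_N=O(N^{-2/(2+\kappa)})\},\qquad \Theta(\Omega)=\sup_{\mathbf s}\frac{\kappa(\Omega,\mathbf s)}{\sigma}.$$

Thus $\Theta(\Omega)\ge1$ is the worst factor by which the boundary multiplies the effective dimension of the problem.

THEOREM 1 *For every $\Omega$ and $\mathbf s$, we have $\mathcal R_N=O(N^{-2/(2+\kappa)})$ with*

$$\kappa=\max\Big\{\sigma,\ \frac{d-2}{s_{\min}}\Big\}.$$

*If the boundary is $C^2$, the bound also holds with*

$$\kappa=\sigma+\frac{\max(d-4,0)}{2s_{\min}}.$$

*Both bounds are attained by estimator (1) with a space of the form (2). In particular, $\Theta(\Omega)\le\max(1,d-2)$ in general, and $\Theta(\Omega)\le\max(1,d/2-1)$ in the $C^2$ case.*

Neither bound on $\Theta$ can be improved.

THEOREM 2 *Let $d\ge4$.*

(a) *The polytope $\{x\in[-1,1]^d:|x_2+\dots+x_d|\le x_1\}$ has $\Theta=d-2$.*

(b) *There is a convex body with $C^\infty$ boundary and $\Theta=d/2-1$.*

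(c) *Let $o\in\mathbb R^d$ have no zero coordinate and satisfy $d^{-1/2}<|o|<1$. The intersection of the unit balls centred at $o$ and $-o$ has $\Theta\ge d/2-1$.*

Positive curvature removes the effect, and makes refinement unnecessary.

THEOREM 3 *Suppose that the boundary of $\Omega$ is $C^2$ with positive Gauss curvature. There is a constant $C=C(\Omega,\mathbf s,m)$ such that, for every $h\in(0,\infty)^d$ and every continuous $f$,*

$$\inf_{g\in\mathcal S_h}\ \sup_\Omega|f-g|\le C\sum_{i=1}^dh_i^{s_i}|f|_i.\tag{3}$$

*With $V=\mathcal S_h$ and $h_i=N^{-1/(s_i(2+\sigma))}$, estimator (1) has MISE $O(N^{-2/(2+\sigma)})$ uniformly over $\mathcal F$.*

The three theorems combine as follows.

COROLLARY 1 *All convex bodies in $\mathbb R^d$ are regular if and only if $d\le3$. All convex bodies with $C^2$ boundary are regular if and only if $d\le4$. Those with $C^2$ boundary of positive curvature are regular for every $d$.*

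## 4. Results for polytopes

In this section $\Omega=\{x:a_v\cdot x\le b_v,\ v\in\mathcal V\}$, with $\mathcal V$ finite and $|a_v|=1$. For a nonempty face $F$, possibly $\Omega$ itself, the tangent cone is

$$T_F=\{y:\ a_v\cdot y\le0\text{ for every }v\text{ such that }a_v\cdot x=b_v\text{ on }F\}.$$

For $I\subset\{1,\dots,d\}$, let $\mathbb R^I$ be the span of $\{e_i:i\in I\}$, and let $\pi_I$ be the orthogonal projection onto it. Call $I$ **free** at $F$ if $T_F\cap\mathbb R^I$ spans $\mathbb R^I$.

The empty set is free, and a union of free sets is free. Hence the complement of any set $J$ has a largest free subset. We denote the complement of that subset by $J_F$. Then $J\subset J_F$, and $J_F$ increases when $J$ increases or $F$ decreases. Also $\emptyset_F=\emptyset$. Define

$$\theta=\max_{F,\ J\ne\emptyset}\frac{\dim\pi_{J_F}(F)}{|J|}.$$

Taking $F=\Omega$ shows that $\theta\ge1$.

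THEOREM 4 *For every polytope, $\Theta(\Omega)=\theta$, and $\mathcal R_N=O(N^{-2/(2+\theta\sigma)})$ for every $\mathbf s$. In particular, $\Omega$ is regular if and only if $\theta=1$.*

COROLLARY 2 *Almost every rotation of a given polytope is regular.*

*Proof* After almost every rotation, $\mathbb R^I$ and the direction space of $F$ together span $\mathbb R^d$ whenever $|I|\ge d-\dim F$. Then $\mathbb R^I$ meets the interior of $T_F$, so $I$ is free. Hence either $J_F=J$ or $|J|>\dim F$, and in both cases the ratio is at most one. ■

For one family we can give the exact rate at fixed smoothness. Let

$$W_k=\{(x,y,z)\in[0,1]\times[0,1]^k\times[0,1]^k:\ |y_j-z_j|\le x\text{ for all }j\}.$$

These inequalities hold when $x$ is the distance between two points, and $y_j,z_j$ are their distances to $k$ other points.

THEOREM 5 *Let $\Omega=W_k$, with smoothness $s$ in $x$ and $a$ in every other coordinate, where $1\le s\le a$ are integers. Then $\mathcal R_N\asymp N^{-2/(2+\kappa)}$, where*

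$$\kappa=\max(\sigma,\kappa_*),\qquad\sigma=\frac1s+\frac{2k}a,\qquad\kappa_*=\frac{2k(s+a-1)}{(2a-1)(2s+k+1)}.$$

As $a\to\infty$ and then $s\to\infty$, the ratio $\kappa_*/\sigma$ tends to $k/2$. So two levels of smoothness suffice for the boundary to determine the rate. The effect also survives bounds on the intermediate derivatives, at least in higher dimension.

THEOREM 6 *For integer $\mathbf s$, let $\mathcal F'$ consist of those $f\in\mathcal F$ with $|\partial_i^nf|\le L$ for all $i$ and all $n<s_i$. On $W_6\subset\mathbb R^{13}$ there are $\mathbf s$ and $\kappa>\sigma$ for which the minimax MISE over $\mathcal F'$ is at least $cN^{-2/(2+\kappa)}$.*

## 5. Preliminary theorems and lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $N$, on $f$ or on any mesh width. We fix a function $\chi\in C^\infty(\mathbb R)$ supported in $[-1,1]$, with $\chi(0)=1$. Three classical results will be used.

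* *Rolling balls* [13]. If the boundary of $\Omega$ is $C^2$, then $\Omega$ is the Minkowski sum of a compact convex set and a ball. If the curvature is also positive, there are $R_1,R_2>0$ such that, at each boundary point, the tangent ball of radius $R_1$ lies in $\Omega$ and the tangent ball of radius $R_2$ contains $\Omega$.
* *Hoffman's bound* [14]. If a fixed finite system of linear inequalities is solvable, the distance from any point to its solution set is at most $C$ times the largest violation at that point.
* *Assouad's lemma* [15, section 2.7]. Suppose that densities $f_\omega$, $\omega\in\{0,1\}^n$, satisfy $\|f_\omega-f_{\omega'}\|_2^2=\Delta\sum_l|\omega_l-\omega_l'|$. Suppose also that the $\chi^2$ divergence between the laws of the sample is at most $C$ for neighbouring $\omega,\omega'$. Then every estimator has MISE at least $cn\Delta$ at some $f_\omega$.

LEMMA 1 *Suppose that for each small $\varepsilon$ there is a space $V$ of dimension $O(\varepsilon^{-\kappa})$ within $L_2$ distance $C\varepsilon$ of every $f\in\mathcal F$. With $\varepsilon=N^{-1/(2+\kappa)}$, estimator (1) has MISE $O(N^{-2/(2+\kappa)})$ uniformly over $\mathcal F$.*

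*Proof* The mean of $\hat f_V$ is the orthogonal projection of $f$ on $V$, so the integrated squared bias is $O(\varepsilon^2)$. In an orthonormal basis each coefficient has variance at most $L/N$. The integrated variance is therefore at most $L\dim V/N$. ■

LEMMA 2 *Let $g_1,\dots,g_n$, $n\ge2$, be continuous functions with disjoint closed supports in $\Omega$. Suppose that $|g_l|\le C$, $|g_l|_i\le C$ for all $i$, and $\|g_l\|_2^2\ge c/N$. Then $\mathcal R_N\ge c'n/N$.*

*Proof* Form $\lfloor n/2\rfloor$ pairs $(g,g')$ with $|\int g|\le|\int g'|$. For each pair, choose $|\lambda|\le1$ so that $g-\lambda g'$ has integral zero. Scale this function down to a function $\tilde g_l$ with $\|\tilde g_l\|_2^2=c/N$. Put

$$f_\omega=\frac1{\mathrm{vol}(\Omega)}+c_0\sum_l\omega_l\tilde g_l.$$

A difference of derivatives at two points involves at most two of the $g_l$. So, for a small constant $c_0$, every $f_\omega$ lies in $\mathcal F$ and is bounded away from zero. Neighbouring densities have $\chi^2$ divergence $O(1/N)$, so their $N$-fold products have bounded divergence. Assouad's lemma applies. ■

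For example, take $\varepsilon=N^{-1/(2+\sigma)}$ and $h_i=\varepsilon^{1/s_i}$. A cube inside $\Omega$ holds $c\varepsilon^{-\sigma}$ disjoint translates of $\varepsilon\prod_i\chi(x_i/h_i)$. Hence

$$\mathcal R_N\ge cN^{-2/(2+\sigma)}.\tag{4}$$

The next lemma is a Hölder version of a familiar local estimate [cf. 16].

LEMMA 3 *If $Q(x,r)$ is $c$-solid and $f$ is continuous, there is $P\in\Pi$ such that*

$$|f-P|\le C\sum_ir_i^{s_i}|f|_i\quad\text{on }\Omega\cap Q(x,2r).$$

*The constant depends only on $c$ and $\mathbf s$.*

*Proof* Rescale so that every $r_i=1$, and put $E=\sum_i|f|_i$. The Minkowski average of the $d$ segments in the definition of solidity is a cube $B\subset\Omega\cap Q(x,r)$ of side $c/d$.

On any coordinate cube in $\Omega$ of side $t\le1$, let $L_i$ be interpolation in $x_i$ at $m_i$ equally spaced nodes. By Taylor's theorem and the identity

$$\mathrm{Id}-L_1\cdots L_d=\sum_iL_1\cdots L_{i-1}(\mathrm{Id}-L_i),\tag{5}$$

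the tensor product interpolant differs from $f$ by at most $Ct^{s_{\min}}E$ on that cube.

Fix $y\in\Omega\cap Q(x,2r)$ and put $\lambda=1-c/(16d)$. The cubes $B_n=y+\lambda^n(B-y)$ lie in $\Omega$. Let $P_n$ be the interpolant on $B_n$, and note that $P_0$ does not depend on $y$. The set $B_n\cap B_{n+1}$ contains a cube of side $c\lambda^n/(2d)$ within distance $C\lambda^n$ of $y$. By scaling and the equivalence of norms on $\Pi$,

$$|P_n(y)-P_{n+1}(y)|\le C\lambda^{ns_{\min}}E.$$

In the same way, $|P_n(y)-f(y)|\le C\sup_{B_n}|P_n-f(y)|$, which tends to zero by continuity. Summing over $n$ gives $|f(y)-P_0(y)|\le CE$. ■

COROLLARY 3 *Suppose that, for each small $\varepsilon$, $\Omega$ is covered by $O(\varepsilon^{-\kappa})$ boxes that are $c$-solid and have $r_i\le\varepsilon^{1/s_i}$. Then the space (2) satisfies the hypothesis of Lemma 1.*

*Proof* Take $P_l$ from Lemma 3, and write $f-\sum\psi_lP_l=\sum\psi_l(f-P_l)$. ■

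Let $w_i(y)$ be the length of the chord of $\Omega$ through $y$ parallel to $e_i$. The critical dimensions come from the following estimate.

LEMMA 4 *For $0<t\le1$, the set $\{y\in\Omega:w_i(y)\le t\}$ has volume at most $Ct^2$. If the boundary is $C^2$, it has volume at most $Ct^3$.*

*Proof* We may assume that $t$ is small and that $0$ is an interior point. Regard $w_i$ as a concave function on the projection $\Omega'$ of $\Omega$ along $e_i$. On $(1-\lambda)\Omega'$ it is at least $\lambda w_i(0)$. So $\{w_i\le t\}\subset\Omega'$ has area $O(t)$, and the chords above it have length at most $t$.

In the $C^2$ case, let $\Omega$ be the sum of a convex set $\Omega_0$ and a ball of radius $R$. At distance $\xi\le R$ from the projection of $\Omega_0$, we have $w_i\ge2(R^2-\xi^2)^{1/2}$. Thus $w_i\le t$ forces $R-t^2/(4R)\le\xi\le R$. By Steiner's formula, this shell has area $O(t^2)$. ■

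LEMMA 5 *Let $\Omega$ be as in Theorem 3. For $x\in\Omega$ and $h\in(0,\infty)^d$, put*

$$K=\Omega\cap Q(x,h),\qquad t=\operatorname{diam}K,\qquad r_i=\min(h_i,t).$$

*Then $K=\Omega\cap Q(x,r)$, and $Q(x,r)$ is $c$-solid with $c$ depending only on $\Omega$.*

*Proof* The first assertion is clear. For the second, let a flat $A$ of positive dimension meet $\Omega$, and choose a boundary point of $\Omega$ in $A$. The two tangent balls at that point meet $A$ in balls of radii $R_1\tau$ and $R_2\tau$, where $\tau$ is the length of the component of the unit normal along $A$. So $\Omega\cap A$ contains a ball of $A$ of radius $c\operatorname{diam}(\Omega\cap A)$. Shrinking this ball towards a point gives the following fact.

(∗) *If $p\in\Omega\cap A$ and $0<w\le\operatorname{diam}(\Omega\cap A)$, then $\Omega\cap A$ contains a ball of $A$ of radius $cw$, all of whose points are within $w$ of $p$.*

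Relabel so that $h_1\le\dots\le h_d$. We show by induction on $j$ that $K$ contains a ball of radius $c_jr_j$ of some flat with directions $e_j,\dots,e_d$. This will prove the lemma.

If $j\ge2$ and $t\le4\sqrt d\,h_{j-1}$, then $r_j\le4\sqrt d\,r_{j-1}$, and a section of the previous ball will do.

Otherwise, choose $p,q\in K$ with $|p-q|=t$. The part of $p-q$ in coordinates $j,\dots,d$ has length at least $t/2$. Let $c'=\min(1,c_1,\dots,c_{j-1})$, $p^0=p$ and $q^0=p+c'(q-p)$. Since $|p_i-q_i|\le2r_i$, the induction hypothesis provides points $p^i,q^i\in K$ with

$$p^i-q^i=-c'(p_i-q_i)e_i,\qquad 1\le i<j.$$

The averages $\bar p$ of $p^0,\dots,p^{j-1}$ and $\bar q$ of $q^0,\dots,q^{j-1}$ lie in $K$. They agree in their first $j-1$ coordinates and are at least $c't/(2d)$ apart.

Apply (∗) at $\bar p$, in the flat with directions $e_j,\dots,e_d$, with $w=c'r_j/(2d)$. The resulting ball lies in $\Omega\cap Q(x,2r)$, because $r_j\le r_k$ for $k\ge j$. Shrinking it by one half towards $x$ places it in $K$. ■

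The lower bounds rest on the next construction. Near an oblique hyperplane, a function can be localized while being almost a polynomial in each variable separately.

LEMMA 6 *Let $u(x)=\sum u_ix_i$ with $u_k\ne0$, and let $D_1<\dots<D_{d+1}$ be positive integers. There is $G\in C^\infty(\mathbb R^d)$, depending only on the variables that occur in $u$, with $G(0)=1$ and the following properties on the slab $|u|<1$. The function $G$ and each of its derivatives are bounded, $G=0$ where $|x_k|>C$, and*

$$|\partial_i^nG|\le C|u|^{D_{i+1}-n}\qquad\text{for }D_i\le n\le D_{i+1}.\tag{6}$$

*Proof* For each $i$ with $u_i\ne0$, define

$$(\mathcal T_iH)(x)=\sum_{n<D_i}\frac1{n!}\Big(\frac{u(x)}{u_i}\Big)^n(\partial_i^nH)\Big(x-\frac{u(x)}{u_i}e_i\Big).$$

On each line parallel to $e_i$, this is the Taylor polynomial of $H$ at the point where $u=0$. Hence $\partial_i^{D_i}\mathcal T_iH=0$, and $\mathcal T_iH=H$ where $u=0$.

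Suppose that $H$ and its derivatives are bounded on the slab and vanish there for large $|x_k|$. Then the same holds for $\mathcal T_iH$. Moreover, the integral form of the remainder shows that $H-\mathcal T_iH$ is $u^{D_i}$ times a function that is bounded on the slab together with each of its derivatives.

Start from $\chi(x_k)$ and apply the operators $\mathcal T_i$ in increasing order of $i$. Let $H_i$ be the function obtained just after $\mathcal T_i$, and let $G$ be the final function. If $u_i\ne0$, then $G-H_i$ is $u^{D_{i+1}}$ times a function of the kind just described, while $\partial_i^{D_i}H_i=0$. This gives inequality (6). If $u_i=0$, then $G$ does not depend on $x_i$. ■

## 6. Upper bounds for the mean integrated squared error

*Proof of Theorem 1* Relabel so that $s_1\le\dots\le s_d$. For small $\varepsilon$ put $h_i=\varepsilon^{1/s_i}$, so that $h_1\le\dots\le h_d$. Let $r_i(t)=\min(h_i,t)$. We treat the two cases together by setting

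$$(p,t_0)=(2,h_1)\ \text{ in general},\qquad(p,t_0)=(3,h_1^{1/2})\ \text{ in the }C^2\text{ case}.$$

*The starting scale.* There is $c_0\le1/2$ such that $Q(x,r(t_0))$ is $c_0$-solid for every $x\in\Omega$. In the general case, take a fixed cube in $\Omega$ and shrink it towards $x$ by the factor $h_1/\operatorname{diam}\Omega$.

In the $C^2$ case, $x$ lies in a ball of fixed radius $R$ contained in $\Omega$. Moving at most $h_1/2$ towards its centre, we reach a point $y$ at depth at least $h_1/2$ in the ball. Every chord of the ball through $y$ has length at least $(Rh_1)^{1/2}$. Since $h_1\le r_i(t_0)\le h_1^{1/2}$, these chords contain the required segments.

*The covering.* Put $t_n=2^nt_0$. Let $E_\infty$ be the set of $x\in\Omega$ for which $Q(x,r(t_n))$ is $c_0$-solid for every $n$. For these points $Q(x,h)$ is $c_0$-solid, and $O(\varepsilon^{-\sigma})$ such boxes cover $E_\infty$.

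Assign any other point $x$ to $E_n$, where $n+1$ is the first index at which solidity fails. Then $t_n<h_d$. For $x\in E_n$, consider the set

$$K_x=\Omega\cap Q(x,r(t_n)/2).$$

Solidity at $t_n$ gives an inscribed box, as in Lemma 3. Shrinking it by one half towards $x$ shows that $\mathrm{vol}(K_x)\ge c\prod_ir_i(t_n)$.

Solidity fails at $t_{n+1}$ in some direction $e_i$. Every $y\in K_x$ then satisfies

$$w_i(y)<c_0r_i(t_{n+1})\le t_n,$$

since otherwise a segment of length $c_0r_i(t_{n+1})$ through $y$ would lie in $\Omega\cap Q(x,r(t_{n+1}))$. By Lemma 4, the sets $K_x$, $x\in E_n$, all lie in one set of volume $O(t_n^p)$.

Choose a maximal family of points of $E_n$ whose boxes $Q(x,r(t_n)/2)$ are disjoint. The corresponding boxes $Q(x,r(t_n))$ are $c_0$-solid and cover $E_n$. Their number is at most $Ct_n^p/\prod_ir_i(t_n)$.

*The count.* Since $h_1\le t_n<h_d$, the total number of these boxes is at most

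$$C\sum_{j=1}^{d-1}\frac1{h_1\cdots h_j}\sum_{n:\,t_n<h_d}t_n^{\,p+j-d}.$$

For $j\ge d-p$, the inner sum is $O(\log(1/\varepsilon))=O(1/h_d)$, so the term is $O(\varepsilon^{-\sigma})$. For $j<d-p$, the inner sum is geometric, and the term is at most

$$C(h_1\cdots h_j)^{-1}t_0^{-(d-p-j)}.$$

In the general case this is at most $Ch_1^{-(d-2)}$. In the $C^2$ case such terms occur only for $d\ge5$, and they are at most $C\varepsilon^{-\sigma}h_1^{-(d-4)/2}$. Corollary 3 gives both rates. The bounds on $\Theta$ follow from $1/s_{\min}\le\sigma$. ■

*Proof of Theorem 3* Relabel so that $h_1\le\dots\le h_d$, and put $E=\sum_ih_i^{s_i}|f|_i$. By Lemmas 3 and 5, for each $x\in\Omega$ there is $P_x\in\Pi$ with

$$|f-P_x|\le CE\quad\text{on }\Omega\cap Q(x,2mh).\tag{7}$$

These polynomials must be joined into one spline without extrapolating far in directions in which $\Omega$ is short. The device below plays the role of the condensation of knots in ref. [11].

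Let $B_{k,i}$, $i\in\mathbb Z$, be the B-splines in the variable $x_k$. A polynomial $P$ of degree less than $m$ in that variable has an expansion $\sum_i\lambda_{k,i}(P)B_{k,i}$. By scaling and translation, $|\lambda_{k,i}(P)|$ is at most $C$ times the maximum of $|P|$ on the support of $B_{k,i}$. For a word $\mathbf i=(i_1,\dots,i_j)$, $0\le j\le d$, define

$$\Lambda_{\mathbf i}P(x)=\prod_{k\le j}B_{k,i_k}(x_k)\cdot(\lambda_{1,i_1}\otimes\dots\otimes\lambda_{j,i_j}P)(x_{j+1},\dots,x_d),$$

$$\Omega_{\mathbf i}=\{x\in\Omega:\ x_k\in\operatorname{supp}B_{k,i_k}\text{ for }k\le j\}.$$

Each $\Lambda_{\mathbf i}P$ restricts to an element of $\mathcal S_h$. Also $\Lambda_\emptyset P=P$, and $\Lambda_{\mathbf i}P=\sum_i\Lambda_{(\mathbf i,i)}P$ when $j<d$.

Start from the empty word. Declare a word terminal if $j=d$ or $\operatorname{diam}\Omega_{\mathbf i}\le h_{j+1}$. Otherwise replace it by those extensions $(\mathbf i,i)$ for which $\Omega_{(\mathbf i,i)}\ne\emptyset$. Summing over the terminal words, we have $\sum\Lambda_{\mathbf i}P=P$ on $\Omega$ for every $P\in\Pi$. Choose $z(\mathbf i)\in\Omega_{\mathbf i}$ and put $g=\sum\Lambda_{\mathbf i}P_{z(\mathbf i)}$. For $x\in\Omega$,

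$$g(x)-P_x(x)=\sum\Lambda_{\mathbf i}(P_{z(\mathbf i)}-P_x)(x).\tag{8}$$

At most $m^d$ terms are nonzero, and for each of them $x\in\Omega_{\mathbf i}$.

Fix such a word, of length $j$. Write $z=z(\mathbf i)$ and $K=\Omega\cap Q(z,mh)$. Since the word is terminal, $\Omega_{\mathbf i}\subset K$. Hence $K\subset Q(x,2mh)$, and inequality (7) gives $|P_z-P_x|\le CE$ on $K$. By Lemma 5, $K\subset Q(z,r)$ contains a box with sides $cr_k$, where $r_k=\min(mh_k,\operatorname{diam}K)$. It follows that

$$|P_z-P_x|\le CE\quad\text{on }Q(z,2mr).$$

If $j\ge1$, the convex set $\Omega_{(i_1,\dots,i_{j-1})}$ has diameter greater than $h_j$. It therefore contains a point at distance $h_j/2$ from $z$, and that point lies in $K$. Thus $r_k\ge h_k/2$ for $k\le j$. In every case, then, $Q(z,2mr)$ contains

$$\prod_{k\le j}\operatorname{supp}B_{k,i_k}\times\{(x_{j+1},\dots,x_d)\}.$$

Each term in equation (8) is therefore at most $CE$ in absolute value. Together with inequality (7), this proves the bound (3).

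Finally, if $h_i=\varepsilon^{1/s_i}$, then $\dim\mathcal S_h=O(\varepsilon^{-\sigma})$, and Lemma 1 applies. ■

*Proof of the upper bound in Theorem 4* All scales in this proof are powers of two. Choose $h_i$ with $\varepsilon^{1/s_i}/2<h_i\le\varepsilon^{1/s_i}$, and let $h_-$ and $h_+$ be the least and the greatest of them. For $x\in\Omega$, put

$$A_t=\{v:b_v-a_v\cdot x\le t\},\qquad F_t=\{y\in\Omega:a_v\cdot y=b_v\text{ for }v\in A_t\}.$$

By compactness there is $t^*>0$, independent of $x$, such that $F_t\ne\emptyset$ for $t\le t^*$. Hoffman's bound then gives

$$\operatorname{dist}(x,F_t)\le Ct.\tag{9}$$

Take $\varepsilon$ so small that $h_+<t^*$. Let $J_t=\{i:h_i\le t\}$ and $S_t=(J_t)_{F_t}$. The sets $S_t$ increase with $t$ and are empty for $t<h_-$. Let $r_k(x)$ be the least $t$ for which $k\in S_t$. Then $h_-\le r_k(x)\le h_k$.

*Solidity.* Fix $k$ and put $t=r_k(x)/2$. The complement $I$ of $S_t$ contains $k$ and is free at $F_t$. Also $r_i(x)\ge2t$ for $i\in I$. There are only finitely many pairs $(F,I)$, so the set

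$$\{y\in T_{F_t}\cap\mathbb R^I:|y|\le t\}$$

contains a segment of length $ct$ parallel to $e_k$. For each $y$ in this set, $x+y\in\Omega$: the constraints in $A_t$ are preserved, and the others have slack greater than $t$. Thus $Q(x,r(x))$ is $c$-solid.

*The count.* Points with $A_{h_+}=\emptyset$ have $r(x)=h$, and $O(\varepsilon^{-\sigma})$ of their boxes cover them. Group the remaining points according to the sequence $(A_t)_{h_-\le t\le t^*}$. The number of groups is at most a fixed power of $\log(1/\varepsilon)$, and $r(x)$ is constant on each group.

Fix a group $Y$. Let $n(t)$ be the number of cells meeting $Y$ in the dyadic grid with sides $\max(r_k,t)$. Then $n(t^*)\le C$, and $Y$ is covered by $n(h_-)$ boxes $Q(x,r(x))$ with $x\in Y$.

Let $h_-=t_0<\dots<t_p=t^*$ list the two endpoints and the scales at which $A_t$ or $J_t$ changes. The number $p$ is bounded. In passing from $t_{l+1}$ to $t_l$, exactly the coordinates in $S=S_{t_l}$ are refined. By inequality (9), $\pi_S(Y)$ lies within $Ct_l$ of a flat of dimension

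$$q_l=\dim\pi_S(F_{t_l})\le\theta|J_{t_l}|.$$

Hence $n(t_l)\le C(t_{l+1}/t_l)^{q_l}n(t_{l+1})$. For $t_l\ge h_+$ the face is proper, so we have the better bound $q_l\le d-1\le\theta|J_{t_l}|-1$. Since

$$\prod_l(t_{l+1}/t_l)^{|J_{t_l}|}=\prod_i(t^*/h_i),$$

we obtain $n(h_-)\le Ch_+\varepsilon^{-\theta\sigma}$. The factor $h_+$ absorbs the number of groups, and Corollary 3 completes the proof. ■

## 7. Lower bounds for the mean integrated squared error

A density may vary quickly in its rough coordinates. Near an edge, localizing those coordinates can confine the others to a thin oblique slab, where Lemma 6 localizes them as well. Thin oblique sections also underlie the example in ref. [11]. Here they are used to produce more independent perturbations than the whole interior can carry.

LEMMA 7 *Let $J\ne\emptyset$, let $k_1,\dots,k_p$ be distinct indices outside $J$, and put $S=J\cup\{k_1,\dots,k_p\}$. For $1\le l\le p$, let $u^l$ be a linear form in the variables outside $J$ in which $x_{k_l}$ occurs. Let $q>0$ and $0<\beta\le1$. Suppose that for each small $\delta$, with $\rho=\delta^\beta$, there is a set $Z_\delta\subset\Omega$ with the following properties.*

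(i) *If $z\in Z_\delta$, $x\in\Omega$ and $|x_j-z_j|\le\delta$ for all $j\in J$, then for each $l$,*

$$|u^l(x-z)|\le C\Big(\rho+\sum_{l'<l}|x_{k_{l'}}-z_{k_{l'}}|\Big).$$

(ii) *For each small fixed $\eta>0$, the set $\pi_S(Z_\delta)$ contains at least $c\delta^{-q+d\eta}$ points at mutual distances at least $\rho^{1-\eta}$.*

*Then $\Theta(\Omega)\ge q/|J|$.*

*Proof* Fix a small $\eta$ and a positive integer $s$. Choose integers with

$$D_1\ge s/\eta,\qquad D_{i+1}\ge d(1+d/\eta)D_i.$$

Set $s_i=s$ for $i\in J$, and $s_i=dD_i$ otherwise. Then $\sigma\le(|J|+\eta)/s$.

Let $G_l$ be given by Lemma 6 for $u^l$ and $k_l$, and put $\ell_l=\rho^{1-l\eta/d}$ for $0\le l\le p$. For $z\in Z_\delta$, define

$$\phi_z(x)=\prod_{j\in J}\chi\Big(\frac{x_j-z_j}\delta\Big)\prod_{l=1}^pG_l\Big(\frac{x-z}{\ell_l}\Big).$$

Let $x\in\Omega$ lie in the support of $\phi_z$. Then $|x_j-z_j|\le\delta$ for $j\in J$. We claim that, for small $\delta$ and every $l$,

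$$|u^l(x-z)|\le C\ell_{l-1},\qquad|x_{k_l}-z_{k_l}|\le C\ell_l.\tag{10}$$

The first bound follows from (i) and the bounds for smaller $l$. Since $\ell_{l-1}/\ell_l=\rho^{\eta/d}\to0$, it places $(x-z)/\ell_l$ in the slab of Lemma 6. The second bound then follows from the support property of $G_l$.

Consequently $|\phi_z|\le C$ and $|\nabla\phi_z|\le C/\delta$ on $\Omega$, and $|\partial_j^s\phi_z|\le C\delta^{-s}$ there for $j\in J$.

For $i\notin J$, expand $\partial_i^{s_i}\phi_z$ by Leibniz's rule. In each nonzero term, some $G_l$ is differentiated at least $D_i$ and at most $s_i$ times. Inequalities (6) and (10) give

$$|\partial_i^{s_i}\phi_z|\le C\rho^{-s_i}\big(\rho^{\eta/d}\big)^{D_{i+1}-s_i}\le C\quad\text{on }\Omega.$$

Thus $g_z=\delta^s\phi_z$ satisfies $|g_z|\le C$ and $|g_z|_i\le C$ for every $i$. Since $\phi_z(z)=1$, we have $\phi_z\ge1/2$ at all points of $\Omega$ within $c\delta$ of $z$. Hence $\|g_z\|_2^2\ge c\delta^{2s+d}$.

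Because $p<d$, we have $\delta\le\ell_p=o(\rho^{1-\eta})$. So the points in (ii) yield functions $g_z$ with disjoint supports in $\Omega$. Lemma 2 with $\delta=N^{-1/(2s+d)}$ shows that, for all large $N$,

$$\mathcal R_N\ge cN^{-1+(q-d\eta)/(2s+d)}.$$

Writing $\kappa=\kappa(\Omega,\mathbf s)$, we conclude that $\kappa/2\ge\kappa/(2+\kappa)\ge(q-d\eta)/(2s+d)$. Therefore

$$\Theta(\Omega)\ge\frac{2s}{2s+d}\cdot\frac{q-d\eta}{|J|+\eta}.$$

Let $s\to\infty$ and $\eta\to0$. ■

*Proof of the lower bound in Theorem 4* Take $F$ and $J$ attaining $\theta$. We construct sets $J=S_0\subset\dots\subset S_p=J_F$, adding one index at a time.

Suppose that $S_{l-1}\ne J_F$. Its complement $I$ is a subset of the complement of $J$ that strictly contains the largest free one, so $I$ is not free. Hence a nonzero linear form $u^l$ in the variables of $I$ vanishes on $T_F\cap\mathbb R^I$.

The complement of $J_F$ is free and is contained in $I$, so none of its variables occurs in $u^l$. We may therefore choose $k_l\in J_F\setminus S_{l-1}$ such that $x_{k_l}$ occurs in $u^l$. Put $S_l=S_{l-1}\cup\{k_l\}$.

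Hoffman's bound for the system defining $T_F\cap\mathbb R^I$ gives

$$|u^l(y)|\le C\max_{j\in S_{l-1}}|y_j|\qquad\text{for }y\in T_F.$$

If $z\in F$ and $x\in\Omega$, then $x-z\in T_F$. So Lemma 7 applies with $Z_\delta=F$, $\beta=1$ and $q=\dim\pi_{J_F}(F)$. This gives $\Theta\ge\theta$. The criterion for regularity now follows from the upper bound and inequality (4). ■

*Proof of Theorem 2* The upper bounds in (a) and (b) come from Theorem 1. For the lower bounds we use Lemma 7 with $J=\{1\}$, with $S=\{1,\dots,d\}$, and with all the $u^l$ equal to one form $u$.

(a) Take $u=x_2+\dots+x_d$ and $\beta=1$. Let $Z_\delta$ be the face $x_1=0$, which has dimension $d-2$. Conditions (i) and (ii) hold with $q=d-2$.

(b) Keep the same $u$, and write $x'=(x_2,\dots,x_d)$. Let $\omega$ be an unbounded, nondecreasing, convex $C^\infty$ function that vanishes on $(-\infty,1]$. Put

$$\Omega=\{x:(x_1-1)^2+u(x)^2+\omega(|x'|^2)\le1\}.$$

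The defining function is smooth, convex and coercive, with minimum zero. So $\Omega$ is a convex body with $C^\infty$ boundary. On it, $u^2\le2x_1$. Let $Z_\delta=\{x_1=0,\ u=0,\ |x'|\le1\}$. Conditions (i) and (ii) hold with $\beta=1/2$ and $q=(d-2)/2$.

(c) Relabel so that $|o_1|$ is the least of the $|o_i|$. Then $|o_1|\le|o|/\sqrt d<|o|^2$. With $R^2=1-|o|^2$, the body is

$$\Omega=\{x:|x|^2+2|o\cdot x|\le R^2\}.$$

Its rim $\{|z|=R,\ o\cdot z=0\}$ is a sphere of dimension $d-2$. Write $e_1=\lambda o+w$ with $w\perp o$. Then $|\lambda|<1$ and $|w|^2-R^2\lambda^2=1-\lambda^2>0$.

Let $z^*=-Rw/|w|$, a point of the rim, and put $y=x-z^*$. The inequality defining $\Omega$ becomes

$$w\cdot y\ge\frac{|w|}R\Big(|o\cdot x|+\frac{|y|^2}2\Big),$$

with equality on the rim. Hence

$$x_1-z_1^*\ge\Big(\frac{|w|}R-|\lambda|\Big)|o\cdot x|\ \text{ on }\Omega,\qquad z_1-z_1^*=\frac{|w|}{2R}|z-z^*|^2\ \text{ on the rim}.$$

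Let $Z_\delta$ be the part of the rim within $\delta^{1/2}$ of $z^*$. If $z\in Z_\delta$, $x\in\Omega$ and $|x_1-z_1|\le\delta$, then $|o\cdot(x-z)|=|o\cdot x|\le C\delta$. So (i) holds with $u=\sum_{i\ge2}o_ix_i$ and $\beta=1$.

The set $Z_\delta$ contains $c(\delta^{1/2}/\delta^{1-\eta})^{d-2}$ points at mutual distances at least $\delta^{1-\eta}$. Thus (ii) holds with $q=(d-2)/2$. ■

## 8. Discussion

For the order of the MISE on convex domains, these results show how far the programme of ref. [3] can be carried. On a body of positive curvature, the uniform B-spline statistics suffice. On any convex body of dimension at most three, it is enough to refine near short chords. From dimension four on, there are polytopes and smoothness vectors for which no correction restores the rate of the box.

The lower bounds use large orders of smoothness, and Lemma 7 uses rapidly increasing ones. Some disparity is necessary: by Theorem 1, no convex body changes the rate when $\sigma\ge(d-2)/s_{\min}$. Theorem 4 identifies the worst case over $\mathbf s$, and Theorem 5 gives the exact rate for one family. We have not determined the rate for an arbitrary pair $(\Omega,\mathbf s)$.

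The exact critical dimensions refer to Assumption 2. For the smaller class $\mathcal F'$, Theorems 1 and 6 show only that the first dimension in which the rate of the box fails lies between 4 and 13. Our estimators use the values of $\mathbf s$, and we have not considered adaptation. The estimation of derivatives, which Masri and Redner treat on an interval, also remains to be studied on these domains.

## Appendix A

### The polytopes $W_k$

For $0<t\le1$, let $\Sigma_t=\{(y,z)\in[0,1]^2:|y-z|\le t\}$. On this strip we use smoothness $(a,a)$, where $a$ is a positive integer.

LEMMA A1 *For $0<\tau\le1$, there is a linear operator $U$ on the bounded functions on $\Sigma_t$, with norm at most $C$ in the supremum norm and rank at most*

$$C\big[(\tau t^{a-1})^{-1/(2a-1)}+t\tau^{-2/a}\big],$$

*such that $|f-Uf|\le C\tau(|f|_1+|f|_2)$ for every continuous $f$. The constants depend only on $a$.*

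*Proof* Assume that $|f|_1+|f|_2\le1$. It suffices to split $\Sigma_t$ into the stated number of pieces, independently of $f$, so that $f$ is within $C\tau$ of $\Pi$ on each. Indeed, on each piece we can interpolate at points where the determinant of a basis of the restricted space $\Pi$ is at least half its supremum in absolute value. By Cramer's rule, this projection has norm at most $2a^2$.

Every coordinate chord of $\Sigma_t$ has length at least $t$. So all squares centred in $\Sigma_t$ with half-side at most $t$ are $\frac12$-solid. If $\tau\le t^a$, we cover the strip by $Ct\tau^{-2/a}$ squares of half-side $\tau^{1/a}$ and use Lemma 3.

If $\tau>t^a$, put $\ell=(\tau t^{a-1})^{1/(2a-1)}\in[t,1]$. For each $v\in t\mathbb Z\cap[0,1]$, Lemma 3 gives $P_v\in\Pi$ within $Ct^a$ of $f$ on $\Sigma_t\cap[v-2t,v+2t]^2$. These sets cover the strip, and consecutive ones share the square $[v,v+t]^2$.

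The polynomial $P_v-P_{v+t}$ has total degree at most $2a-2$. It is therefore bounded by $Ct^a(\ell/t)^{2a-2}$ within distance $C\ell$ of that square. Adding $O(\ell/t)$ such differences shows that, on a piece of the strip of length $\ell$, one polynomial approximates $f$ to within $Ct^a(\ell/t)^{2a-1}=C\tau$. There are $O(1/\ell)$ such pieces. ■

The next lemma uses the classical two-point Taylor formula of Hermite and Obreshkov [see 17].

LEMMA A2 *For each integer $\mu\ge1$ there is $H\in C^\infty(\mathbb R^2)$ such that $H(0,0)=1$, $H(y,z)=0$ for $|y|\ge1$, $\partial_z^\mu H=0$, and*

$$|\partial_y^nH|\le C|y-z|^{2\mu-1-n}\qquad\text{for }|y-z|\le1,\ \ \mu\le n\le2\mu-1.$$

*Proof* The diagonal Padé approximant to the exponential provides a polynomial $p(w)=\sum_{n<\mu}p_nw^n$ with $p(0)=1$ and $p(w)-e^wp(-w)=O(w^{2\mu-1})$. Put

$$H(y,z)=\sum_{n<\mu}p_n(z-y)^n\chi^{(n)}(y).$$

Expand $H(y,z)-H(z,y)$ in powers of $z-y$, with $y$ fixed. The $n$th coefficient is $\chi^{(n)}(y)$ times the $n$th coefficient of $p(w)-e^wp(-w)$. The difference therefore vanishes to order $2\mu-1$ on the diagonal. Since $H(z,y)$ is a polynomial of degree less than $\mu$ in $y$, the bound follows. ■

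For small $\rho\le\ell$, and for $v$ in a grid of spacing $3\ell$ in $[1/4,3/4]^k$, define

$$g_v(x,y,z)=\rho^s\chi\Big(\frac x\rho\Big)\prod_{j=1}^kH\Big(\frac{y_j-v_j}\ell,\frac{z_j-v_j}\ell\Big).\tag{A1}$$

There are at least $c\ell^{-k}$ of these functions, and their supports in $W_k$ are disjoint. On those supports $|y_j-z_j|\le\rho$. The derivatives in $x$ up to order $s$ are bounded. Integrating over the region where $x\le c\rho$ and $|y_j-v_j|\le c\ell$ gives $\|g_v\|_2^2\ge c\rho^{2s+k+1}\ell^k$.

Suppose that $\ell=\rho^\gamma$ with $0<\gamma\le1$, and that the required derivatives in the $y_j$ and $z_j$ are bounded. Choose $\rho$ so that $N\rho^{2s+k+1}\ell^k=1$. Lemma 2 then bounds the minimax MISE below by

$$c\,\ell^{-k}/N=cN^{-2/(2+\kappa')},\qquad\text{where }\kappa'=\frac{2k\gamma}{2s+k+1}.\tag{A2}$$

*Proof of Theorem 5* For the lower bound, take $\mu=a$ and $\gamma=(s+a-1)/(2a-1)$. Then $\partial_{z_j}^ag_v=0$, and

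$$|\partial_{y_j}^ag_v|\le C\rho^s\ell^{-a}(\rho/\ell)^{a-1}=C\quad\text{on }W_k.$$

So the bound (A2) holds with $\kappa'=\kappa_*$. We combine this with inequality (4).

For the upper bound we construct a space as in Lemma 1. On the part $x>1/2$, every box with half-sides $(\varepsilon^{1/s},\varepsilon^{1/a},\dots,\varepsilon^{1/a})$ is $c$-solid. Indeed, chords in the directions $y_j$ and $z_j$ have length at least $1/2$, and a segment in the direction $x$ is obtained by shrinking a fixed cube, as $\varepsilon^{1/s}\le\varepsilon^{1/a}$. So this part needs dimension $O(\varepsilon^{-\sigma})$.

After changing $\varepsilon$ by a bounded factor, we may assume that $\rho_0=\varepsilon^{2/(2s+k+1)}$ is a power of two. Divide the rest of $W_k$ into the layer $0\le x\le\rho_0$, labelled $\rho=\rho_0$, and the layers $\rho/2<x\le\rho$ for dyadic $\rho_0<\rho\le1/2$. Layer $\rho$ has volume $O(\rho^{k+1})$. On it we approximate uniformly to within $C\tau$, where $\tau\le\rho^s$, with equality on the lowest layer.

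Split the range of $x$ in the layer into $O(\rho\tau^{-1/s})$ intervals of length at most $\tau^{1/s}$, using one interval for the lowest layer. Each has right endpoint $t\in[\rho/2,\rho]$. On such an interval, extrapolate $f$ in $x$ from $s$ equally spaced nodes in $[t,t+\tau^{1/s}]$. The segments involved lie in $W_k$, so the error is $O(\tau)$.

At each node, approximate $f$ on $\Sigma_t^k$ by the $k$-fold tensor product of the operator in Lemma A1. By the telescoping identity (5), the error is again $O(\tau)$. The dimension used on the layer is at most

$$C\rho\,\tau^{-1/s}(\tau\rho^{a-1})^{-k/(2a-1)}+C\rho^{k+1}\tau^{-\sigma}.\tag{A3}$$

First consider $\tau=\varepsilon\rho^{-(k+1)/2}$. The second term in expression (A3) is then at most $C\rho\,\varepsilon^{-\sigma}$. The first term is a power function of $\rho$. It equals $C\varepsilon^{-\kappa_*}$ at $\rho=\rho_0$ and $C\varepsilon^{-1/s-k/(2a-1)}$ at $\rho=1$. Since $1/s+k/(2a-1)<\sigma$, it is at most $C\varepsilon^{-\kappa}(\rho_0/\rho)^\eta$ for some fixed $\eta\in(0,1]$.

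Now make the final choice

$$\tau=\varepsilon\rho^{-(k+1)/2}\omega_\rho,\qquad\omega_\rho=\max(\rho,\rho_0/\rho)^{\eta/(2\sigma)}.$$

This satisfies $\tau\le\rho^s$, with equality at $\rho_0$. It multiplies each term in expression (A3) by at most $\omega_\rho^{-\sigma}$, so the dimensions sum over the layers to $O(\varepsilon^{-\kappa})$. The squared $L_2$ error is at most $C\varepsilon^2\sum_\rho\omega_\rho^2=O(\varepsilon^2)$. Lemma 1 completes the proof. ■

*Proof of Theorem 6* Let $k=6$ and let $s$ be a multiple of four. Use smoothness $s$ in $x$, $a=5s/2$ in each $y_j$, and an integer $b$ in each $z_j$. In equation (A1), take

$$\mu=\frac{a+s}2+1,\qquad\gamma=\frac{2s}{a+s}=\frac47.$$

Pure derivatives of order $n\le\mu-1$ in $y_j$ or $z_j$ are at most $C\rho^s\ell^{-(\mu-1)}=C$. Higher derivatives in $z_j$ vanish. For $\mu\le n\le a$, Lemma A2 gives

$$|\partial_{y_j}^ng_v|\le C\rho^s\ell^{-n}(\rho/\ell)^{a+s-n}=C\rho^{a-n}\le C.$$

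So the densities built in Lemma 2 lie in $\mathcal F'$ when $c_0$ is small. The bound (A2) therefore holds over $\mathcal F'$, with

$$s\kappa'=\frac{48s}{7(2s+7)},\qquad\text{while}\qquad s\sigma=\frac{17}5+\frac{6s}b.$$

The first quantity tends to $24/7>17/5$ as $s\to\infty$. Taking $s$ large, and then $b$ large, gives $\kappa'>\sigma$. ■
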